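# A short proof of the steady-state moment formulas for linear systems with renewal transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-triggered stochastic hybrid system (TTSHS) follows a linear differential equation between the events of a renewal process and undergoes a noisy affine reset at each event. Soltani and Singh gave formulas for its first two steady-state moments, with spectral conditions for their existence. We give a short proof of these results, for constant and timer-dependent coefficients at once, by integrating the state over one cycle before taking expectations. As in the original proof, the steady state is a limit along events, and we require it to be independent of the initial state. The averages appearing in the formulas must exist. For the mean of a time-invariant system with invertible drift matrix, the existence of one of them implies that of the rest. Read literally as a statement about $t\to\infty$, the original theorem on the mean is false in both directions, as we show by examples. Under a tail condition, we prove the literal statement for the mean when the flow and reset matrices are nonnegative, and for the second-order moments with no sign restriction.

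## 1. Introduction

This paper concerns linear systems whose state is reset at random times, with independent and identically distributed (iid) intervals between resets. Such TTSHS describe control loops closed over a communication network [3, 4] and the level of a protein in a dividing cell [1, 2].

The main theorem of Soltani and Singh [1, Theorem 3.1] gives the steady-state mean of a TTSHS and a spectral criterion for its existence. It is extended there to second-order moments and to timer-dependent coefficients [1, Theorems 3.4 and 5.1]. Their proof solves a recursion for the mean just after an event, propagates the limit to a given timer value, and integrates against the stationary density of the timer. Much of the work goes into the finiteness of these last integrals, which is treated through the hazard rate, integration by parts and l'Hôpital's rule. An earlier derivation [2] starts from the stationary forward Kolmogorov equation.

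In related work, Antunes, Hespanha and Silvestre [3, 4] study moments through Volterra equations. Ogura and Martin [5] give spectral criteria for unforced systems with bounded cycle lengths. Assefa, Keller-Ressel and Palmowski [6] derive matrix renewal equations for moments of every order at finite times.

Our contributions are the following.

- We prove the theorem on the mean in two short steps (Appendix A), using only independence and linear algebra. No hazard rate, integration by parts or boundary term at infinity occurs. The steady state is the limit along events that is computed in [1], and the integrability requirement is made exact.
- We obtain the second-order theorem, when the averages in its formula exist, from one norm identity (Appendix B). The term-by-term expansion in [1] is not needed, nor is the stability of the mean assumed there.
- We show that the theorem on the mean cannot be proved as literally stated in [1], where the steady state is defined by $t\to\infty$. Under a tail condition we recover that reading for nonnegative systems and for second-order moments (Section 5).

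The recursion at event times and the augmented vector $\mu$ below are from [1], although we prove everything we use about them. Averaging over a cycle is the classical device of regenerative process theory [7, 8]. Controlling norms through Kronecker squares or nonnegativity is also standard; see [5, Proposition 13]. The simplification comes from applying the cycle average to the trajectory itself. We treat constant coefficients first and collect the proofs in the appendices.

*Notation.* Expectation is written $\langle\cdot\rangle$, and an expectation *exists* if the random variable is integrable. Hats mark vector coefficients. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Frobenius norm, $\otimes$ for the Kronecker product, and $\operatorname{vec}$ for the stacking of columns. The letter $C$ denotes a constant that may change from line to line.

## 2. Time-invariant TTSHS

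Events occur at times $0=t_0<t_1<\cdots$. The intervals $\tau_s=t_s-t_{s-1}$ are iid, with a density $f$ and a finite mean. Put $\bar F(u)=\Pr(\tau_s>u)$. Between events the state $x\in\mathbb R^n$ satisfies

$$\frac{dx}{dt}=\hat a+Ax. \tag{1}$$

At an event the state jumps from $x=x(t_s^-)$ to a random value $x(t_s^+)$. Given the past of the state and all the intervals, this value has

$$\text{mean}\quad Jx+\hat r,\qquad\text{covariance}\quad Qxx^\top Q^\top+Bx\hat c^\top+\hat c x^\top B^\top+D, \tag{2}$$

where $D$ is symmetric. The initial state $x(t_0^+)=x_0$ ranges over a set $S$ with nonempty interior, such as $\mathbb R^n$ or the positive orthant.

We average first over the reset noise, with the intervals fixed, and then over the intervals. This gives the ordinary expectation whenever the latter exists. By (1) and (2), the first average of $x$ follows the same system with the noise removed.

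## 3. Steady-state moments of time-invariant TTSHS

The timer $\tau$ is the time since the last event. Its stationary density is $p=\bar F/\langle\tau_s\rangle$. We define timer averages by

$$\langle g(\tau)\rangle=\frac1{\langle\tau_s\rangle}\Big\langle\int_0^{\tau_s}g(u)\,du\Big\rangle. \tag{3}$$

By Fubini's theorem, this equals $\int_0^\infty p(u)g(u)\,du$ whenever that integral converges absolutely (see also Remark 2).

Define the mean after an event and the mean over the following cycle:

$$m_s=\langle x(t_s^+)\rangle,\qquad \bar m_s=\frac1{\langle\tau_s\rangle}\Big\langle\int_{t_s}^{t_{s+1}}x(t)\,dt\Big\rangle,\qquad s\ge0.$$

We say that the **steady-state mean exists** if, for every $x_0\in S$, both sequences exist and converge to limits that do not depend on $x_0$. Its value is $\overline{\langle x\rangle}=\lim\bar m_s$.

This is the quantity computed in [1, Appendix A], where $\lim m_s$ is propagated to each timer value and averaged against $p$. The necessity argument there also rests on the convergence of $m_s$. Independence of $x_0$ is needed for necessity, since an unstable system may start at an equilibrium.

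### 3.1. Mean of the state

Put

$$\Phi(u)=e^{Au},\qquad \phi(u)=\int_0^u e^{A(u-l)}\hat a\,dl.$$

Let $k$ be the size of the largest Jordan block of $A$ at zero, with $k=0$ if $A$ is invertible.

**Theorem 3.1.** *The steady-state mean of the TTSHS (1)–(2) exists if and only if the four averages in (4) exist and $\rho(J\langle e^{A\tau_s}\rangle)<1$. In that case*

$$\overline{\langle x\rangle}=\langle \Phi(\tau)\rangle\big(I-J\langle \Phi(\tau_s)\rangle\big)^{-1}\big(J\langle\phi(\tau_s)\rangle+\hat r\big)+\langle\phi(\tau)\rangle. \tag{4}$$

*If $A$ is invertible, or more generally if $\langle\tau_s^{k+1}\rangle<\infty$, then the existence of $\langle e^{A\tau_s}\rangle$ implies that of the other three averages.*

The proof is in Appendix A. Under the last hypothesis, the criterion is exactly that of [1, Theorem 3.1].

**Remark 1.** The condition on $\langle\tau_s^{k+1}\rangle$ is absent from [1], but it cannot be dropped. Take $n=1$, $A=J=\hat r=0$, $\hat a=1$ and $f(u)=2(1+u)^{-3}$. Then $\langle e^{A\tau_s}\rangle=1$ and the spectral radius is zero, yet $\langle\phi(\tau)\rangle=\langle\tau_s^2\rangle/(2\langle\tau_s\rangle)=\infty$. More generally, for $k\ge1$ and $\hat a\in\ker A^k\setminus\ker A^{k-1}$, the function $\phi$ is a polynomial of degree $k$. So $\langle\phi(\tau)\rangle$ exists only if $\langle\tau_s^{k+1}\rangle<\infty$.

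### 3.2. Second-order moments

Let $\mu$ be the column vector obtained by stacking $x$ and $x\otimes x=\operatorname{vec}(xx^\top)$. Between events, $x$ is carried to $\Phi x+\phi$, so $\mu$ is carried to $\Phi_\mu\mu+\phi_\mu$, where

$$\Phi_\mu=\begin{bmatrix}\Phi&0\\ \Phi\otimes\phi+\phi\otimes\Phi&\Phi\otimes\Phi\end{bmatrix},\qquad \phi_\mu=\begin{bmatrix}\phi\\ \phi\otimes\phi\end{bmatrix}. \tag{5}$$

Differentiation shows that these are the functions $\Phi$ and $\phi$ associated with

$$A_\mu=\begin{bmatrix}A&0\\ I\otimes\hat a+\hat a\otimes I&I\otimes A+A\otimes I\end{bmatrix},\qquad \hat a_\mu=\begin{bmatrix}\hat a\\0\end{bmatrix}.$$

By (2), the conditional mean of $\mu$ after a reset is $J_\mu\mu+\hat r_\mu$, where

$$J_\mu=\begin{bmatrix}J&0\\ J\otimes\hat r+\hat r\otimes J+B\otimes\hat c+\hat c\otimes B&J\otimes J+Q\otimes Q\end{bmatrix},\qquad \hat r_\mu=\begin{bmatrix}\hat r\\ \operatorname{vec}(D+\hat r\hat r^\top)\end{bmatrix}. \tag{6}$$

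We write $(4)_\mu$ for formula (4) with a subscript $\mu$ on $\Phi,\phi,J,\hat r$, and use the same convention for later formulas. The steady-state mean of $\mu$ is defined as for $x$.

**Theorem 3.2.** *Suppose that the four averages in $(4)_\mu$ exist. Then the steady-state mean of $\mu$ exists if and only if*

$$\rho\big((J\otimes J+Q\otimes Q)\langle e^{A\tau_s}\otimes e^{A\tau_s}\rangle\big)<1,$$

*and it is then given by $(4)_\mu$. If $A_\mu$ is invertible, the existence of $\langle e^{A\tau_s}\otimes e^{A\tau_s}\rangle$ implies that of all four averages.*

The proof is in Appendix B. In particular, the averages exist whenever $A$ is Hurwitz.

## 4. Timer-dependent TTSHS

Now let all coefficients in (1)–(2) be measurable functions of the timer, with $A$ and $\hat a$ locally integrable. The reset at $t_s$ uses the coefficients at timer value $\tau_s$. Define $\Phi$ and $\phi$ by

$$\Phi'=A\Phi,\quad\Phi(0)=I,\qquad \phi'=A\phi+\hat a,\quad\phi(0)=0.$$

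Equations (5) and (6) still apply. The relevant averages are

$$M=\langle(J\Phi)(\tau_s)\rangle,\qquad \hat b=\langle(J\phi+\hat r)(\tau_s)\rangle,\qquad P=\langle\Phi(\tau)\rangle,\qquad \hat q=\langle\phi(\tau)\rangle, \tag{7}$$

together with

$$M_2=\big\langle\big((J\otimes J+Q\otimes Q)(\Phi\otimes\Phi)\big)(\tau_s)\big\rangle.$$

**Theorem 4.1.**

*(a) The steady-state mean of $x$ exists if and only if the averages (7) exist and $\rho(M)<1$. In that case*

$$\overline{\langle x\rangle}=P(I-M)^{-1}\hat b+\hat q. \tag{8}$$

*(b) Suppose that the averages $(7)_\mu$ exist. Then the steady-state mean of $\mu$ exists if and only if $\rho(M_2)<1$, and it is then given by $(8)_\mu$.*

Parts (a) and (b) are proved in Appendices A and B.

The statement in [1, Theorem 5.1] also lists the existence of $\langle\Phi(\tau_s)\rangle$, an average that does not occur in (8). Our proof does not need it, and it is not a necessary condition. For example, take $n=1$, $J=\hat a=0$, $\hat r=1$, $\bar F(u)=e^{-u^2}$ and $\Phi(u)=e^{u^2}(1+u)^{-2}$. Then (7) exists and $M=0$, while $\langle\Phi(\tau_s)\rangle=\int_0^\infty 2u(1+u)^{-2}\,du=\infty$.

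## 5. Moments as $t\to\infty$

### 5.1. Two counterexamples

The notation of [1] defines the steady-state mean as $\lim_{t\to\infty}\langle x(t)\rangle$. With that definition the spectral criterion fails in both directions.

Let the events form a Poisson process $N(t)$ of rate one, let $\hat a=\hat r=0$, and let the resets be noiseless with $J=jI$. Then $x(t)=j^{N(t)}e^{At}x_0$, so

$$\langle x(t)\rangle=e^{(j-1)t}e^{At}x_0.$$

- **The criterion is not sufficient.** Take $j=2$ and $A=\begin{bmatrix}0&-2\\2&0\end{bmatrix}$. Then $M=2(I-A)^{-1}$ and $\rho(M)=2/\sqrt5<1$. However, $\|\langle x(t)\rangle\|=e^t\|x_0\|$.
- **The criterion is not necessary.** Take $n=1$, $j=-2$ and $A=0$. Then $\rho(M)=2$. However, $\langle x(t)\rangle=e^{-3t}x_0$ tends to zero, which is the value of (4).

### 5.2. When the two limits agree

Both examples depend on cancellation between trajectories. Cancellation cannot occur for nonnegative matrices or for squared norms, and in those cases the criterion is correct. We use the following tail condition.

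**(T)** The coefficients are locally bounded, $M$ and $\hat b$ exist, and $\bar F(u)(\|\Phi(u)\|+\|\phi(u)\|)$ is integrable and tends to zero as $u\to\infty$.

For constant coefficients, (T) says only that $\int p\,\Phi$ and $\int p\,\phi$ converge absolutely. Indeed, $M$ and $\hat b$ then exist by Step 2 of Appendix A. Moreover, $h=\|\Phi\|+\|\phi\|$ satisfies $h(u)\le Ch(u')$ for $u-1\le u'\le u$, whence $\bar F(u)h(u)\le C\int_{u-1}^u\bar Fh\to0$. In particular, (T) and $(\mathrm T)_\mu$ hold for constant coefficients with $A$ Hurwitz.

**Theorem 5.1.**

*(a) Assume (T), and suppose that $\Phi(u)$ and $J(u)$ are entrywise nonnegative for all $u$. Then (8) is defined and equals $\lim_{t\to\infty}\langle x(t)\rangle$ for every $x_0\in S$ if and only if $\rho(M)<1$.*

*(b) Assume $(\mathrm T)_\mu$, with no sign condition. Then $(8)_\mu$ is defined and equals $\lim_{t\to\infty}\langle\mu(t)\rangle$ for every $x_0\in S$ if and only if $\rho(M_2)<1$.*

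The proof is in Appendix C. It is the only proof here that uses renewal theory, and the earlier theorems do not depend on it.

### 5.3. Application to gene expression

The model in [1, Section 4] has $n=1$, $A=-\gamma_x<0$, $\hat a=k_x$, $J=1/2$ and $Q=\hat r=0$, with a reset variance proportional to $x$. Here $A$ is Hurwitz and $M_2=\langle e^{-2\gamma_x\tau_s}\rangle/4<1$. By Theorem 5.1(b), both moments converge as $t\to\infty$ for every cell-cycle density with finite mean. With $\ell=\langle e^{-\gamma_x\tau_s}\rangle$, formula (4) gives

$$\lim_{t\to\infty}\langle x(t)\rangle=\frac{k_x}{\gamma_x}-\frac{k_x}{\gamma_x^2\langle\tau_s\rangle}\,\frac{1-\ell}{2-\ell},$$

in agreement with [1]. The counterexamples therefore do not affect this application.

## 6. Conclusion

The state after the next event and the integral of the state over the current cycle are both affine in the state at the start of that cycle. This observation gives the formulas and spectral criteria of [1] as limits along events, provided that the averages involved exist. Under a tail condition, the criteria also govern the limit $t\to\infty$ for nonnegative systems and for second-order moments. For the mean of a general system they do not, and that problem calls for the Volterra methods of [3, 4].

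## Appendix A. Proof of Theorems 3.1 and 4.1(a)

**Step 1: one cycle.** After averaging over the reset noise, write $y=x(t_s^+)$ and $T=\tau_{s+1}$. Then

$$x(t_{s+1}^+)=(J\Phi)(T)\,y+(J\phi+\hat r)(T),\qquad \int_{t_s}^{t_{s+1}}x\,dt=\Big(\int_0^T\Phi\Big)y+\int_0^T\phi. \tag{9}$$

If $m_1$ and $\bar m_0$ exist for all $x_0\in S$, then the four coefficients in (9) are integrable, because $S$ contains $n+1$ affinely independent points. So the averages (7) must exist. When they do, the independence of $T$ and $y$ gives, by induction on $s$,

$$m_{s+1}=Mm_s+\hat b,\qquad \bar m_s=Pm_s+\hat q. \tag{10}$$

Two solutions of (10) differ by $M^s(x_0-x_0')$, and the differences $x_0-x_0'$ span $\mathbb R^n$. A common limit therefore forces $M^s\to0$, that is, $\rho(M)<1$. Conversely, if $\rho(M)<1$, then $m_s\to(I-M)^{-1}\hat b$ and $\bar m_s$ tends to (8). This proves Theorem 4.1(a).

**Step 2: constant coefficients.** Put $E_1(t)=\int_0^te^{Au}du$ and $E_2(t)=\int_0^tE_1(u)\,du$. Then

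$$e^{At}=I+AE_1(t),\qquad \phi=E_1\hat a,\qquad P=\frac{\langle E_1(\tau_s)\rangle}{\langle\tau_s\rangle},\qquad \hat q=\frac{\langle E_2(\tau_s)\hat a\rangle}{\langle\tau_s\rangle}.$$

The existence of $P$ thus implies that of $\langle\Phi(\tau_s)\rangle$ and $\langle\phi(\tau_s)\rangle$. Hence the averages in (4) exist exactly when those in (7) do, and (8) is (4).

For the last assertion of Theorem 3.1, split $\mathbb R^n=\operatorname{ran}A^k\oplus\ker A^k$. On the first summand $A$ is invertible, with $E_1=A^{-1}(e^{At}-I)$ and $E_2=A^{-1}(E_1-tI)$. On the second, $E_1$ and $E_2$ are polynomials of degree at most $k+1$. Therefore

$$\|E_1(t)\|+\|E_2(t)\|\le C\big(1+t^{k+1}+\|e^{At}\|\big), \tag{11}$$

and the right side is integrable at $t=\tau_s$. ∎

**Remark 2.** Under the last hypothesis of Theorem 3.1, and when $\langle e^{A\tau_s}\rangle$ exists, definition (3) also agrees with the improper integrals $\int p\,\Phi$ and $\int p\,\phi$. Indeed, $\langle\tau_s\rangle\int_0^Rp\,g=\langle\int_0^{\min(\tau_s,R)}g\rangle$. By the Jordan form, $\|e^{At}\|$ is either bounded or comparable to a nondecreasing function. So (11) gives dominated convergence as $R\to\infty$.

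## Appendix B. Proof of Theorems 3.2 and 4.1(b)

By (5) and (6), the recursion (10) holds for $\mu$. The matrix $M_\mu$ is block lower triangular, with diagonal blocks $M$ and $M_2$.

Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of the intervals. Put

$$X_s=\big(J(\tau_s)+\xi_sQ(\tau_s)\big)\Phi(\tau_s),\qquad \Pi_s=X_s\cdots X_1,\qquad\Pi_0=I.$$

The $X_s$ are iid, and they are square integrable because $M_2$ exists. Thus $M^s=\langle\Pi_s\rangle$ and $M_2^s=\langle\Pi_s\otimes\Pi_s\rangle$. With $\hat e=\operatorname{vec}I$, every $n\times n$ matrix $X$ satisfies $\|X\otimes X\|=\|X\|^2=\hat e^\top(X\otimes X)\hat e$. Consequently

$$\max\big(\|M^s\|^2,\ \|M_2^s\|\big)\le\langle\|\Pi_s\|^2\rangle=\hat e^\top M_2^s\hat e. \tag{12}$$

If $\rho(M_2)<1$, then (12) gives $\rho(M)<1$. So $\rho(M_\mu)<1$, and (10) yields $(8)_\mu$.

Conversely, suppose that the steady-state mean of $\mu$ exists. Then $M_\mu^sv\to0$ whenever $v$ is a difference of two initial values of $\mu$. These differences span all vectors $(y,\operatorname{vec}Y)$ with $Y$ symmetric, since a polynomial that is constant on $S$ is constant. Taking $v=(0,\hat e)$ gives $M_2^s\hat e\to0$, and (12) gives $M_2^s\to0$. This proves Theorem 4.1(b) and the first part of Theorem 3.2.

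Finally, let the coefficients be constant and $A_\mu$ invertible. Then $A$ is invertible, so $\|\phi\|\le C(1+\|\Phi\|)$. By (5), $\|\Phi_\mu\|\le C(1+\|\Phi\otimes\Phi\|)$. Step 2 of Appendix A, applied to $A_\mu$, now supplies all four averages. ∎

## Appendix C. Proof of Theorem 5.1

Call a function on $[0,\infty)$ *tame* if it is bounded, integrable and tends to zero. By dominated convergence, the convolution of a tame function with an integrable function is tame.

We use the scalar key renewal theorem in the following form [7, Sections V.2 and VI.1]. *If $f$ is a probability density on $(0,\infty)$ with finite mean $\langle\tau_s\rangle$ and $H$ is tame, then the unique locally bounded solution of $w=H+f*w$ tends to $\langle\tau_s\rangle^{-1}\int_0^\infty H$.*

**A scalar renewal equation.** The mean is affine in the initial state, say $\langle x(t)\rangle=W(t)x_0+w(t)$. Both $W$ and $w$ are locally bounded. This is because the coefficients are locally bounded and the number of events before $t$ has all exponential moments, as $\Pr(t_s\le t)\le e^{\theta t}\langle e^{-\theta\tau_1}\rangle^s$ for every $\theta>0$.

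Put $G=\bar F\Phi$, $K=fJ\Phi$ and $\kappa=f(J\phi+\hat r)$. Splitting by the number of events gives the first identity below (compare [3, 6]). Conditioning on the first event gives the second:

$$W=\sum_{s\ge0}G*K^{*s},\qquad w=(\bar F\phi+W*\kappa)+f*w. \tag{13}$$

The same identities hold for $\mu$.

**Sufficiency.** Suppose first that

$$\sum_{s\ge1}\int_0^\infty\|K^{*s}\|<\infty. \tag{14}$$

Then $W$ and $H=\bar F\phi+W*\kappa$ are tame. Also $\int W=\langle\tau_s\rangle P(I-M)^{-1}$ and $\int\kappa=\hat b$. Applying the key renewal theorem to each component of (13) gives

$$\langle x(t)\rangle\to\frac{1}{\langle\tau_s\rangle}\int_0^\infty H=\hat q+P(I-M)^{-1}\hat b.$$

It remains to check (14). In case (a), $K^{*s}$ is nonnegative with integral $M^s$, so (14) follows from $\rho(M)<1$.

In case (b), $K_\mu$ is block lower triangular. Call its diagonal blocks $K$ and $K_2$, and its remaining block $L$. We have

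$$\int\|K^{*s}\|\le\langle\|\Pi_s\|\rangle,\qquad\int\|K_2^{*s}\|\le\langle\|\Pi_s\|^2\rangle.$$

Both bounds decay geometrically, by the equality in (12) and the Cauchy–Schwarz inequality. The off-diagonal block of $K_\mu^{*s}$ is $\sum_{i+j=s-1}K_2^{*i}*L*K^{*j}$, with $L$ integrable. Hence $(14)_\mu$ holds.

**Necessity.** We treat the two cases together.

- In case (a), form $\Pi_s$ with $Q=0$. Put $Y_s=\Pi_s$ and $\Theta=\Phi$, and let $v$ be the all-ones vector.
- In case (b), put $Y_s=\Pi_s\otimes\Pi_s$, $\Theta=\Phi\otimes\Phi$ and $v=\hat e$.

In both cases $\|Y\|\le v^\top Yv$ for every $Y=\Theta(u)Y_s$, including $Y=Y_s$. The matrix

$$V(t)=\sum_{s\ge0}\big\langle\Theta(t-t_s)Y_s\,\mathbf 1_{\{t_s\le t<t_{s+1}\}}\big\rangle$$

is $W$ in case (a) and the lower right block of $W_\mu$ in case (b). Comparing initial states as in Appendices A and B gives $V(t)v\to0$, so $v^\top Vv$ is bounded. For $\lambda>0$, Tonelli's theorem yields

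$$\infty>\int_0^\infty e^{-\lambda t}v^\top V(t)v\,dt\ \ge\ \Big(\int_0^\infty\frac{e^{-\lambda u}\bar F(u)}{\|\Theta(u)^{-1}\|}\,du\Big)\sum_{s\ge0}\big\langle e^{-\lambda t_s}\|Y_s\|\big\rangle,$$

and the factor in parentheses is positive.

Put $Z_\lambda=\langle e^{-\lambda t_1}Y_1\rangle$. Its powers $Z_\lambda^s=\langle e^{-\lambda t_s}Y_s\rangle$ are therefore absolutely summable, and

$$\sum_{s\ge0}\big\langle e^{-\lambda t_s}\|Y_s\|\big\rangle\le v^\top(I-Z_\lambda)^{-1}v.$$

As $\lambda\downarrow0$, $Z_\lambda$ tends to $Z_0$, which is $M$ in case (a) and $M_2$ in case (b). The matrix $I-Z_0$ is invertible, because the formula is assumed to be defined. Monotone convergence now gives $\sum_s\langle\|Y_s\|\rangle<\infty$. Hence $Z_0^s=\langle Y_s\rangle\to0$, and $\rho(Z_0)<1$. ∎
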